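\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}

\title[Global stabilization with a slow boundary control]{Global stabilization of the Kuramoto--Sivashinsky equation on generic long intervals with one arbitrarily slow boundary control}
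\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the clamped Kuramoto--Sivashinsky equation on $(0,L)$ with anti-diffusion $\lambda$. The only input is the slope at one endpoint, and its time derivative is saturated. Suppose that $\lambda L^2$ exceeds an absolute constant and avoids a locally finite set. We prove that, however small the saturation level is, a switched state feedback makes the origin globally asymptotically and locally exponentially stable in $H^2$. We first show, for all $\lambda$ and $L$, that a large constant slope creates a globally attracting equilibrium. Under the above restriction on $\lambda L^2$, we then join this equilibrium to zero by a curve of equilibria, which the slow actuator can follow even through points where linear controllability is lost.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the stabilization of the Kuramoto--Sivashinsky (KS) equation from large initial data, by a single boundary actuator that can only move slowly. The equation models phase turbulence \cite{KT} and unstable flame fronts \cite{Siv}. On long intervals it has many unstable modes and is a standard example of spatio-temporal chaos.

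Given $L>0$ and $\lambda>0$, the control system is
\begin{equation}\label{eq:KS}
\begin{cases}
\partial_t y+\lambda\partial_x^2y+\partial_x^4y+y\partial_xy=0,& t>0,\ x\in(0,L),\\
y(t,0)=y(t,L)=\partial_xy(t,L)=0,& t>0,\\
\partial_xy(t,0)=u(t),\qquad \dot u(t)=\sat(h(t)),& t>0,\\
y(0,x)=y_0(x),& x\in(0,L).
\end{cases}
\end{equation}
Here $h$ is the scalar control and $\sat(h)=\sgn(h)\min\{|h|,\ell\}$, so that $\ell>0$ is the maximal speed of the actuator.

Cerpa \cite{Cerpa} proved that the linearized equation is null controllable through this slope exactly when $\lambda L^2$ lies outside
\[
\mathcal N=\{\pi^2(j^2+k^2):\ 1\le j<k,\ j\equiv k \bmod 2\}.
\]
For the nonlinear equation, Liu and Krsti\'c \cite{LK} obtained global boundary stabilization when $\lambda L^2<4\pi^2$, a range in which the clamped problem has no unstable mode. For larger anti-diffusion, local or regional stabilization is known under various boundary conditions \cite{CL,KF,Lh}. The recent works \cite{BKS,CHL}, on variable coefficients and on general domains, are local as well. The large-data results that we know in the unstable range use several actuators whose inputs grow with the state \cite{LT,MPW,RS}.

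Saturation prevents the global stabilization of an exponentially unstable linear system, and the usual aim is to estimate a region of attraction \cite{Mir}. A dissipative nonlinearity can remove this obstruction: the Schl\"ogl equation is globally stabilizable by sufficiently many internal actuators with a sufficiently large bound \cite{AKR}. System \eqref{eq:KS} was introduced by Guzm\'an, Labra and Parada \cite{GLP}. For $\lambda L^2\notin\mathcal N$, they proved exponential stabilization of initial data that are small in $H^2$.

Our main result, Theorem \ref{th:main}, removes the smallness condition. If $\lambda L^2$ is large and lies outside a locally finite set containing $\mathcal N$, then for \emph{every} $\ell>0$ there is a switched feedback whose region of attraction is the whole state space. The slope $u$ never exceeds the larger of its initial size and a constant depending only on $\lambda$ and $L$. Thus one bounded and arbitrarily slow input suffices, although the number of unstable modes is of order $\sqrt\lambda L$. We know of no earlier global stabilization result for \eqref{eq:KS} in this range, even without saturation.

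The proof has three parts.
\begin{enumerate}
\item For all $\lambda,L>0$, a large constant slope makes the equation globally exponentially stable around a nonzero equilibrium (Theorem \ref{th:const}). The key is an inequality for the boundary layer at the uncontrolled end.
\item If this equilibrium is joined to zero by a regular curve of equilibria and $\lambda L^2\notin\mathcal N$, the state can be led along the curve with $|\dot u|\le\ell$. This remains true if the linearization is not stabilizable at some points of the curve (Proposition \ref{prop:feedback}).
\item Such a curve exists for all large $\lambda L^2$ outside a locally finite set (Proposition \ref{prop:arc}).
\end{enumerate}

Several ideas are borrowed. Leaving the origin in order to reach it is the principle of Coron's return method \cite{Coron}. Moving along equilibria is the method of Coron and Tr\'elat \cite{CT}, see also \cite{PTZ}; in those works the linearization is controllable along the whole path. Energy estimates around a background profile go back to \cite{NST}. Our use of the Burgers term follows \cite{GO,GJO} and the interaction identity in \cite{GP}. The stationary equation is Michelson's \cite{Mich}, and its near-integrability at small amplitude is classical.

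Section \ref{sec:pre} contains the preliminaries. Sections \ref{sec:const}, \ref{sec:global} and \ref{sec:arc} carry out the three parts, and Section \ref{sec:conc} lists what remains open. The boundary layer inequality is proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,L)$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. The operator
\[
\cA w=-w''''-\lambda w'',\qquad D(\cA)=H^4(0,L)\cap H^2_0(0,L),
\]
is self-adjoint with compact resolvent. Its eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ satisfy $-\sigma_k\asymp k^4$ for large $k$.

As in \cite{Cerpa,GLP}, put $d(x)=x(1-x/L)^2$, $w=y-du$ and $X=(w,u)$. Then \eqref{eq:KS} reads
\begin{equation}\label{eq:abs}
\dot X=\bA X+\bN(X,X)+\bB\sat(h),
\end{equation}
where
\[
\bA X=(\cA w-\lambda d''u,\,0),\qquad \bB=(-d,1),\qquad \bN(X,\tilde X)=\bigl(-\tfrac12\partial_x(y\tilde y),\,0\bigr).
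\]
The operator $\bA$ generates an analytic semigroup on $\cH=L^2(0,L)\times\R$. The state space $\cX=H^2_0(0,L)\times\R$ is the associated fractional space of order $1/2$, and $\bN:\cX\times\cX\to\cH$ is bounded. Through $u=y'(0)$, we identify $\cX$ with
\[
\{y\in H^2(0,L):\ y(0)=y(L)=y'(L)=0\}.
\]

\begin{lemma}\label{lem:wp}
Let $h=h(t,X)$ be piecewise continuous in $t$ and Lipschitz in $X$. For every $X(0)\in\cX$ and $T>0$, equation \eqref{eq:abs} has a unique solution in $C([0,T];\cX)\cap L^2(0,T;D(\bA))\cap H^1(0,T;\cH)$. Its $\cX$ norm is bounded in terms of $\lambda,L,\ell,T$ and $\|X(0)\|_\cX$.
\end{lemma}

\begin{proof}
Local existence and uniqueness are standard \cite{Henry,GLP}, and $|u|\le|u(0)|+\ell T$. Since
\[
\langle w,y\partial_xy\rangle=\tfrac u2\langle d',w^2\rangle+u^2\langle dd',w\rangle,
\]
the energy estimate bounds $\|w\|$ on $[0,T]$. Then $\|\bN(X,X)\|_\cH\le C\|y\|\,\|X\|_\cX$ is at most linear in $\|X\|_\cX$. Duhamel's formula and the singular Gronwall lemma finish the proof.
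\end{proof}

We next describe the equilibria. Let $p=p(s;a,b)$ be the maximal solution of
\begin{equation}\label{eq:ode}
p'''+\lambda p'=\tfrac12p^2-b,\qquad p(0)=p'(0)=0,\quad p''(0)=a.
\end{equation}
It can be continued as long as $p$ stays bounded, and
\begin{equation}\label{eq:int}
p(s)=ag(s)+\int_0^sg(s-\sigma)\bigl(\tfrac12p(\sigma)^2-b\bigr)d\sigma,\qquad g(s)=\frac{1-\cos(\sqrt\lambda s)}{\lambda}.
\end{equation}
The function $G(a,b)=p(L;a,b)$ is analytic on its open domain. The equilibria of \eqref{eq:abs} are exactly the functions
\[
\varphi(x)=p(L-x;a,b)\quad\text{with}\quad G(a,b)=0,
\]
and their slope is $u=-p'(L)$. When $b>0$ we write $b=c^2/2$ with $c>0$. The change $p\mapsto k^{-3}p(\cdot/k)$ acts on the parameters by
\begin{equation}\label{eq:scale}
(\lambda,c,L)\mapsto(\lambda/k^2,\ c/k^3,\ kL).
\end{equation}

We shall use a quadratic form from the oscillation theory of third-order equations (see \cite{Hanan}):
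\begin{equation}\label{eq:F}
F[\omega]=\omega\omega''-\tfrac12\omega'^2+\tfrac\lambda2\omega^2,\qquad F[\omega]'=\omega(\omega'''+\lambda\omega').
\end{equation}
Note that $\omega\ne0$ wherever $F[\omega]>0$. For $E=F[p']$ we get
\begin{equation}\label{eq:E}
E'=p\,p'^2,\qquad E=-\tfrac12p''^2\ \text{ wherever }p'=0.
\end{equation}

\begin{lemma}\label{lem:comp}
Let $a>0$, and suppose that $p=p(\cdot;a,b)\ge0$ on $[0,T]$. Then $\partial_ap>0$ on $(0,T]$. If $\tilde a>a$, then $\tilde p=p(\cdot;\tilde a,b)$ satisfies $\tilde p>p$ on $(0,T]$ as long as it exists.
\end{lemma}

\begin{proof}
Take $(\omega,q)=(\partial_ap,\,p)$ or $(\omega,q)=(\tilde p-p,\,(\tilde p+p)/2)$. In both cases $\omega'''+\lambda\omega'=q\omega$ and $\omega(0)=\omega'(0)=0<\omega''(0)$. Up to a first positive zero of $\omega$ we have $q\ge0$, and $q>0$ for small $s>0$. At that zero $F[\omega]=\int q\omega^2>0$, which is impossible.
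\end{proof}

\section{Stabilization with a constant boundary slope}\label{sec:const}

The result of this section holds for all parameters and uses no measurement.

\begin{theorem}\label{th:const}
Let $\lambda,L>0$. There are $\bar u,C>0$ such that, for every $u_*>\bar u$, system \eqref{eq:KS} has exactly one equilibrium $\varphi$ with $\varphi'(0)=u_*$, and every solution with $u\equiv u_*$ satisfies
\[
\|y(t)-\varphi\|\le Ce^{-t}\|y_0-\varphi\|,\qquad t\ge0.
\]
Moreover, $y(t)\to\varphi$ in $H^2(0,L)$, uniformly for $y_0$ in bounded sets.
\end{theorem}

We construct $\varphi$ in Section \ref{sec:pos}, study its boundary layers in Section \ref{sec:layers}, and prove stability in Section \ref{sec:stab}.

\subsection{Positive equilibria}\label{sec:pos}

\begin{lemma}\label{lem:apriori}
Let $0<\lambda\le1$ and $0<c\le1$. Suppose that a solution of \eqref{eq:ode} satisfies $p\ge0$ on $[0,T]$ and $p(T)=0$, with $T>0$. Then $\|p\|_{C^3[0,T]}\le C$. If $T\ge3$, then also
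\begin{equation}\label{eq:decay}
|p-c|+|p'|+|p''|\le Cc^{-1/2}e^{-\kappa c\min\{s,T-s\}}\quad\text{on }[0,T].
\end{equation}
The constants are absolute.
\end{lemma}

\begin{proof}
Clearly $a\ge0$. On $[0,3]$ the function $g$ is increasing and $s^2/5\le g\le s^2/2$. If $T\le3$, formula \eqref{eq:int} at $s=T$ gives
\[
ag(T)+\tfrac12\int_0^Tg(T-\sigma)p^2\,d\sigma\le T^3/12.
\]
This bounds $a$ and $p$, hence also the derivatives of $p$.

Let $T\ge3$, and let $I\subset[0,T-1]$ be a unit interval. Take a cutoff $\zeta\ge0$ equal to $1$ on $I$ and supported at distance less than $1$ from $I$. Multiplying \eqref{eq:ode} by $\zeta^6$ and integrating over $(0,T)$ gives
\[
a\zeta(0)^6+\tfrac12\int\zeta^6p^2\le C+C\int\zeta^3p.
\]
So $\int_Ip^2\le C$, and the equation yields $\|p\|_{C^3(I)}\le C$. On $[T-1,T]$, the function $p$ is the sum of a bounded term and the increasing term $\frac12\int_{T-1}^sg(s-\sigma)p^2d\sigma$. The latter is bounded because $p(T)=0$. This proves the first claim.

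The function $\psi=p-c$ solves $\psi'''+\lambda\psi'=q\psi$ with $c/2\le q=(p+c)/2\le C$. Hence $F=F[\psi]$ is increasing and bounded. For every unit interval $I\subset[0,T]$ containing $s$,
\begin{equation}\label{eq:SV}
|F(s)|\le(\psi^2+\psi'^2+\psi''^2)(s)\le C\int_I\psi^2\le\frac Cc\int_IF'.
\end{equation}
Thus $F(s+1)\ge(1+c/C)F(s)$ if $F(s)>0$ and $s\le T-1$. Likewise $|F(s-1)|\ge(1+c/C)|F(s)|$ if $F(s)<0$ and $s\ge1$. By iteration, $|F(s)|\le Ce^{-2\kappa c\min\{s,T-s\}}$. Inserting this in the right side of \eqref{eq:SV} gives \eqref{eq:decay}.
\end{proof}

\begin{proposition}\label{prop:pos}
For each $c_0\in(0,1]$ there is $L_1$ with the following property. If $c\ge c_0\lambda^{3/2}$ and $L\max\{\lambda^{1/2},c^{1/3}\}\ge L_1$, there is exactly one $a=a_+(c)$ for which $p\ge0$ on $[0,L]$ and $p(L)=0$. For this value,
\[
p>0\ \text{ on }(0,L),\qquad p'(L)<0,\qquad \partial_aG>0.
\]
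The function $a_+$ is analytic.
\end{proposition}

\begin{proof}
By \eqref{eq:scale} we may assume $\lambda\le1$, $c_0\le c\le1$ and $L\ge L_1$. Any solution that is nonnegative for small $s>0$ has $a>0$, since $p'''(0)=-b<0$.

First, no nonnegative solution on $[0,T]$ with $T\ge L_1/2$ has $p(T)=p'(T)=0$. Indeed, \eqref{eq:E}, \eqref{eq:decay} and the Cauchy--Schwarz inequality would give
\[
0\ge E(T)=E(T/2)+\frac49\int_{T/2}^T\bigl|(p^{3/2})'\bigr|^2\ge-\frac C{c_0}e^{-\kappa c_0T}+\frac{8}{9T}\Bigl(\frac{c_0}2\Bigr)^3>0
\]
when $L_1$ is large.

Consider the set of $a>0$ for which $p$ has a zero in $(0,L]$. It contains all small $a$ and is bounded by Lemma \ref{lem:apriori}. Let $a_+$ be its supremum. By the bounds of that lemma, $p=p(\cdot;a_+,b)$ has a first positive zero $T\le L$. By approximation from $a>a_+$, we have $p\ge0$ on $[0,L]$ as long as $p$ exists.

Suppose that $T<L$. Then $p'(T)=0$, and so $T\le L/2$ by the previous step. The nonnegative function $\tilde p=p(\cdot+T)$ solves \eqref{eq:ode} with $\tilde a=p''(T)$, and $\tilde a<a_+$ because $E(T)>E(0)$. By Lemma \ref{lem:comp}, $\tilde p$ exists on $[0,T]$ and $0\le\tilde p(T)<p(T)=0$, a contradiction. Hence $T=L$, and $p'(L)<0$ by the first step.

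Lemma \ref{lem:comp} gives uniqueness and $\partial_aG>0$. Nearby zeros of $G$ again give positive solutions, so $a_+$ is analytic by the implicit function theorem.
\end{proof}

\subsection{Boundary layers}\label{sec:layers}
Fix $\lambda$ and $L$. For large $c$, let $\varphi_c$ be the equilibrium of Proposition \ref{prop:pos}, and let $u_c=\varphi_c'(0)$. It is close to $c$ outside two layers of width $c^{-1/3}$. The layer at $x=L$ is compressive, and it feeds energy into perturbations at the same order as the dissipation removes it. The next result, proved in Appendix \ref{app}, shows that the dissipation wins.

\begin{proposition}\label{prop:layer}
Let $\Phi\ge0$ solve $\Phi'''=(\Phi^2-1)/2$ on $[0,\infty)$ with $\Phi(0)=\Phi'(0)=0$. Suppose that $\Phi-1$, $\Phi'$ and $\Phi''$ decay exponentially. Then
\[
\int_0^\infty\Phi'v^2\,ds\le\int_0^\infty|v''|^2\,ds\qquad\text{for all }v\in C_c^\infty(0,\infty).
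\]
\end{proposition}

\begin{lemma}\label{lem:coer}
We have $u_c\to\infty$ as $c\to\infty$. For large $c$ and all $v\in H^2_0(0,L)$,
\begin{gather}
-\int_0^L\varphi_c'v^2\le\frac43\|v''\|^2,\qquad \int_0^L|\varphi_c'|v^2\le C\|v''\|^2,\label{eq:coer}\\
0\le\varphi_c\le Cc,\qquad \|v\|^2\le\frac2c\int_0^L\varphi_cv^2+Cc^{-4/3}\|v''\|^2,\label{eq:plateau}
\end{gather}
with $C$ independent of $c$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:scale} with $k=c^{1/3}$. We obtain a solution $p$ with $c=1$ on $[0,T]$, where $T=kL\to\infty$ and the anti-diffusion $\lambda/k^2$ tends to zero. Every $v\in H^2_0(0,T)$ satisfies
\begin{equation}\label{eq:hardy}
v(s)^2\le\tfrac13\min\{s,T-s\}^3\int_0^T|v''|^2.
\end{equation}
Together with \eqref{eq:decay}, this gives \eqref{eq:plateau} and the second inequality in \eqref{eq:coer}.

It suffices to prove the remaining claims along a subsequence of an arbitrary sequence $c\to\infty$. We may therefore assume that $p\to\Phi$ on $[0,\infty)$ and $p(T+\cdot)\to\Psi$ on $(-\infty,0]$, locally in $C^2$. By \eqref{eq:decay}, $\Phi$ satisfies the hypotheses of Proposition \ref{prop:layer}. The function $\Psi\ge0$ goes from $1$ to $0$ and satisfies $F[\Psi'](s)=\int_{-\infty}^s\Psi\Psi'^2>0$. Hence $\Psi'<0$ on $(-\infty,0]$, and
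\[
u_c=c^{4/3}\bigl(|\Psi'(0)|+o(1)\bigr)\to\infty.
\]
By \eqref{eq:decay} and dominated convergence on each half of $(0,T)$,
\[
\int_0^T\min\{s,T-s\}^3(p'-\Phi')_+\,ds\to0.
\]
Proposition \ref{prop:layer} and \eqref{eq:hardy} now give $\int p'v^2\le(1+o(1))\int|v''|^2$. This inequality is scale invariant, and $\varphi_c'$ corresponds to $-p'$.
\end{proof}

\subsection{Exponential stability}\label{sec:stab}
We now prove Theorem \ref{th:const}. By continuity, every large $u_*$ equals $u_c$ for some large $c$. Write $\varphi=\varphi_c$, $v=y-\varphi$ and $R=\|v(0)\|$. The constants below do not depend on $c$ or $R$. The function $v(t)\in H^2_0(0,L)$ solves
\[
v_t+j_x=0,\qquad j=v_{xxx}+\lambda v_x+\varphi v+\tfrac12v^2.
\]
By \eqref{eq:coer}, $\frac12\frac d{dt}\|v\|^2+\frac13\|v_{xx}\|^2\le\lambda\|v\|\|v_{xx}\|$. Therefore
\begin{equation}\label{eq:energy}
\sup_{[0,1]}\|v\|^2+\int_0^1\|v_{xx}\|^2dt\le CR^2,\qquad \|v(1)\|^2\le C\int_0^1\|v\|^2dt.
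\end{equation}
We shall show that $\|v(1)\|\le R/e$ when $c$ is large. For a weight $\rho(t,x)$,
\begin{equation}\label{eq:weight}
\begin{aligned}
\frac d{dt}\int\rho\frac{v^2}2={}&\int\rho_t\frac{v^2}2+\int\rho_x\Bigl(\varphi\frac{v^2}2+\frac{v^3}3\Bigr)\\
&-\int\rho\varphi'\frac{v^2}2-\int(v_{xx}+\lambda v)(\rho v)_{xx}.
\end{aligned}
\end{equation}

\emph{Perturbations smaller than $c$.} Take $\rho=L-x$. From \eqref{eq:coer} and \eqref{eq:energy} we get $\int_0^1\!\int\varphi v^2\le C(R^2+R^3)$. Then \eqref{eq:plateau} and \eqref{eq:energy} yield
\begin{equation}\label{eq:small}
\|v(1)\|^2\le C\,\frac{1+R}c\,R^2.
\end{equation}

\emph{Large perturbations.} Let $0\le\chi\le1$ be smooth, zero near $x=0$ and equal to $1$ for $x\ge\delta$, with $|\chi'|\le2/\delta$. Take $\rho=\int_0^x\chi v$. Then
\[
\rho_t=-\chi j+\chi'v_{xx}+\int_0^x\Bigl(-\chi''v_{xx}+\chi'\bigl(\lambda v_x+\varphi v+\tfrac12v^2\bigr)\Bigr).
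\]
In \eqref{eq:weight} the terms $\chi\varphi v^3$ cancel, because
\[
v\Bigl(\varphi\frac{v^2}2+\frac{v^3}3\Bigr)-\Bigl(\varphi v+\frac{v^2}2\Bigr)\frac{v^2}2=\frac{v^4}{12}.
\]
Since $|v|\le\delta^{3/2}\|v_{xx}\|$ on $[0,\delta]$, the contribution of $\chi'(\varphi v+v^2/2)$ is at most
\[
C\|v\|^2\bigl(c\,\delta^{3/2}\|v_{xx}\|+\delta^3\|v_{xx}\|^2\bigr).
\]
All other terms on the right of \eqref{eq:weight} are bounded by $C_\delta\|v\|\|v_{xx}\|^2$. To see this, integrate $\int\chi v^2v_{xxx}$ by parts once, and use \eqref{eq:coer} together with $\|\rho\|_\infty\le C\|v\|$ and $\|v\|_{W^{1,\infty}}\le C\|v_{xx}\|$. Integration in time gives
\[
\int_0^1\!\!\int\chi v^4\le C_\delta R^3+Cc\,\delta^{3/2}R^3+C\delta^3R^4.
\]
As $\int_0^\delta v^2\le\delta^4\|v_{xx}\|^2$, we conclude that
\begin{equation}\label{eq:large}
\|v(1)\|^2\le C\Bigl[\Bigl(\frac{C_\delta}R+\frac{c\,\delta^{3/2}}R+\delta^3\Bigr)^{1/2}+\delta^4\Bigr]R^2.
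\end{equation}

Use \eqref{eq:small} if $R\le\varepsilon c$ and \eqref{eq:large} if $R>\varepsilon c$. Choosing first $\varepsilon$ small, then $\delta$ small, and then $c$ large, we obtain $\|v(1)\|\le R/e$ for every $R$. Iteration gives the $L^2$ estimate, which also implies the uniqueness of $\varphi$.

Finally, $\|(\varphi v+v^2/2)_x\|\le C_{c,R}\|v\|_{H^2}$. Duhamel's formula and the singular Gronwall lemma give $\|v(t+1)\|_{H^2}\le C_{c,R}\|v(t)\|$, which completes the proof. \qed

\section{Global stabilization with saturated control}\label{sec:global}

Our feedback has three modes, visited in cyclic order and starting with the first. It is specified by radii $r_0,r_1>0$, an equilibrium $X_*$ with slope $u_*$, a functional $\bK_0\in\cH'$, and piecewise continuous maps $h_1:[0,T_*]\to\R$ and $\bK_1:[0,T_*]\to\cH'$.
\begin{itemize}
\item[(M1)] Apply $h=\bK_0X$ until $\|X\|_\cX\ge r_0$.
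\item[(M2)] Apply $h=\ell\sgn(u_*-u)$, with $\sgn0=0$, until $\|X-X_*\|_\cX\le r_1$.
\item[(M3)] Apply $h=h_1(t')+\bK_1(t')X$ until $t'=T_*$, where $t'$ is the time spent in this mode.
\end{itemize}
In (M2) the slope moves to $u_*$ at speed $\ell$ and stays there. Lemma \ref{lem:wp} therefore gives a unique solution in each mode.

\begin{theorem}\label{th:main}
There are $\Lambda_0>0$ and a set $\mathcal D\subset[\Lambda_0,\infty)$, with finitely many points in each bounded interval, such that the following holds whenever
\[
\lambda L^2\ge\Lambda_0,\qquad \lambda L^2\notin\mathcal N\cup\mathcal D.
\]
For every $\ell>0$ and $\alpha>0$ there are a feedback \textup{(M1)--(M3)} and a nondecreasing function $\mathcal C$ such that, for every $y_0\in\cX$, the closed-loop solution of \eqref{eq:KS} is global, switches at most three times, and satisfies
\[
\|y(t)\|_{H^2}\le\mathcal C(\|y_0\|_{H^2})\,e^{-\alpha t}\,\|y_0\|_{H^2},\qquad t\ge0.
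\]
Moreover $|u(t)|\le\max\{|u(0)|,U\}$, where $U$ depends only on $\lambda$ and $L$.
\end{theorem}

\begin{remark}
The conclusion is false for the linearized system. A left eigenvector of $\bA$ with eigenvalue $\sigma>0$ gives a coordinate $z$ with $|\dot z-\sigma z|\le C\ell$. If $|z(0)|>C\ell/\sigma$, it diverges under every control.
\end{remark}

We first prove the theorem under a geometric hypothesis, which is verified in Section \ref{sec:arc}.

\begin{assumption}\label{ass}
The set $\{G=0,\ \nabla G\ne0\}$ contains an arc joining $(0,0)$ to an equilibrium of slope $u_*>\bar u$, with $\bar u$ as in Theorem \ref{th:const}.
\end{assumption}

\begin{proposition}\label{prop:feedback}
If $\lambda L^2\notin\mathcal N$ and Assumption \ref{ass} holds, then the conclusion of Theorem \ref{th:main} holds.
\end{proposition}

Parametrize the arc analytically by $\tau\in[0,1]$. We obtain equilibria $\bar X(\tau)$ with $\bar X(0)=X_*$ and $\bar X(1)=0$. Their linearizations are $\bL(\tau)=\bA+2\bN(\bar X(\tau),\cdot)$.

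\subsection{Local tracking}

\begin{lemma}\label{lem:track}
There are a finite set $S\subset[0,1)$ and $q\ge1$ with the following property. For each $\tau\in[0,1]\setminus S$ there is $\bK(\tau)\in\cH'$ such that, with
\[
M=M(\tau)=C\min\{1,\operatorname{dist}(\tau,S)\}^{-q}\ge1,
\]
the following holds. Let $X_r$ solve \eqref{eq:abs} with $h=0$ on an interval starting at $t_0$, and suppose that $\|X_r-\bar X(\tau)\|_\cX\le1/M$ there. If $\|X(t_0)-X_r(t_0)\|_\cX\le1/M$, then the feedback $h=\bK(\tau)(X-X_r)$ gives
\[
\|X(t)-X_r(t)\|_\cX\le Me^{-\alpha(t-t_0)}\|X(t_0)-X_r(t_0)\|_\cX
\]
on that interval.
\end{lemma}

\begin{proof}
The operator $\bL(\tau)$ is triangular. Its spectrum consists of $0$ and the spectrum of $w\mapsto\cA w-(\varphi w)'$, where $\varphi$ is the profile of $\bar X(\tau)$. Since $-\sigma_k\asymp k^4$, there are arbitrarily large $\mu$ with $|\mu+\sigma_k|\ge\kappa\mu^{3/4}$ for all $k$. On the line $\re z=-\mu$,
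\[
\|(z-\cA)^{-1}\|_{L^2\to H^1}\le C\sup_k\frac{(1+|\sigma_k|)^{1/4}}{|z-\sigma_k|}\le C\mu^{-1/2}.
\]
We can therefore fix $\mu>\alpha+2$ such that this line is in the resolvent set of every $\bL(\tau)$.

The spectral projection $\Pi(\tau)$ for $\re z>-\mu$ is analytic in $\tau$ and has constant finite rank $n\ge1$. Its range has an analytic basis \cite{Kato}. In this basis, let $\Delta(\tau)$ be the Kalman determinant of the pair $(\bL\Pi,\Pi\bB)$.

We claim that $\Delta(1)\ne0$. Otherwise the Hautus test provides $(\psi,\nu)\ne0$ and $\sigma$ with
\[
\cA\psi=\sigma\psi,\qquad-\lambda\langle d'',\psi\rangle=\sigma\nu,\qquad\nu=\langle d,\psi\rangle.
\]
Then $\psi\ne0$. Since $\langle d,\cA\psi\rangle=-\psi''(0)-\lambda\langle d'',\psi\rangle$, we get $\psi''(0)=0$. But for $\lambda L^2\notin\mathcal N$ no eigenfunction of $\cA$ has this property \cite{Cerpa}. Hence $S=\{\Delta=0\}$ is finite, and each zero has finite order.

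Ackermann's formula gives a gain $\bK=\bK\Pi$, of norm at most $C/|\Delta|$, that places all $n$ eigenvalues at $-\alpha-2$. The linear closed loop is a cascade whose second part has spectrum in $\re z<-\mu$. Consequently
\[
\|e^{t(\bL+\bB\bK)}\|_{\cX\to\cX}+t^{1/2}\|e^{t(\bL+\bB\bK)}\|_{\cH\to\cX}\le M_1e^{-(\alpha+1)t},\qquad\|\bK\|\le M_1,
\]
where $M_1\ge1$ is bounded by a constant times a fixed power of $1/|\Delta|$.

As long as the control does not saturate, $V=X-X_r$ solves
\[
\dot V=(\bL+\bB\bK)V+2\bN(X_r-\bar X,V)+\bN(V,V).
\]
If $M\ge CM_1^2$, with $C$ large depending on $\ell$, then Duhamel's formula and a continuity argument give $\|V(t)\|_\cX\le2M_1e^{-\alpha(t-t_0)}\|V(t_0)\|_\cX$ and $|\bK V|<\ell$.
\end{proof}

After moving $X_*$ slightly along the arc, we may assume that $0\notin S$.

\subsection{Crossing a loss of controllability}
Near a point of $S$, the radius $1/M$ may shrink like a power of the distance. We cross the point along an exact trajectory whose two ends are closer to the arc than any such power. The construction uses no controllability. It starts from a classical adiabatic expansion (see \cite{Berg}).

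\begin{lemma}\label{lem:cross}
Let $\tau_0\in(0,1)$ and $N\ge1$. For all small $\varepsilon>0$ there are $T>0$ and a solution $(X_r,h_r)$ of \eqref{eq:abs} on $(-\infty,T]$ such that $\|X_r-\bar X(\tau_0)\|_\cX+|h_r|\le C\varepsilon$ and
\begin{gather*}
h_r(t)=0\quad\text{and}\quad\|X_r(t)-\bar X(\tau_0-\varepsilon)\|_\cX\le\varepsilon^N\qquad\text{for }t\le0,\\
\|X_r(T)-\bar X(\tau_0+\varepsilon)\|_\cX\le\varepsilon^N.
\end{gather*}
\end{lemma}

\begin{proof}
The operator $\bL(\tau):D(\bA)\to L^2\times\{0\}$ is Fredholm of index one. Its kernel corresponds to the combinations of $\partial_ap$ and $\partial_bp$ that vanish at $s=L$, so it has dimension one because $\nabla G\ne0$. Hence $(X,h)\mapsto\bL(\tau)X+\bB h$ maps $D(\bA)\times\R$ onto $\cH$. It has a right inverse $\mathbf R(\tau)$ that is smooth near $\tau_0$.

Let $\chi$ be smooth, with $\chi=-1$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put
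\[
\eta=\varepsilon^{1/(2n)},\qquad T=1/\eta,\qquad\vartheta=\eta t,\qquad\tau=\tau_0+\varepsilon\chi(\vartheta).
\]
Define functions of $\vartheta$ by $X^{(0)}=\bar X(\tau)$ and
\[
(X^{(j)},h^{(j)})=\mathbf R(\tau)\Bigl(\partial_\vartheta X^{(j-1)}-\sum_{0<i<j}\bN(X^{(i)},X^{(j-i)})\Bigr),\qquad j\ge1.
\]
For $j\ge1$ these are supported in $[0,1]$, and they are $O(\varepsilon)$ together with all their derivatives. The sums
\[
X_a=\sum_{j=0}^J\eta^jX^{(j)},\qquad h_r=\sum_{j=1}^J\eta^jh^{(j)}
\]
satisfy $|h_r|\le\ell$ and solve \eqref{eq:abs} up to a residual $f=O(\eta^{J+1})$ supported in $[0,T]$. Thus $X_r=X_a+V$ is an exact solution if
\begin{equation}\label{eq:corr}
\dot V-\bL(\tau_0)V=2\bN(X_a-\bar X(\tau_0),V)+\bN(V,V)-f.
\end{equation}

Write $\bL=\bL(\tau_0)$, and let $\Pi_+$ be its spectral projection for $\re z>0$. A right inverse of $\partial_t-\bL$ is
\[
f\mapsto\int_{-\infty}^te^{(t-t')\bL}(I-\Pi_+)f(t')\,dt'-\int_t^Te^{(t-t')\bL}\Pi_+f(t')\,dt'.
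\]
We have $\|e^{t\bL}(I-\Pi_+)\|_{\cH\to\cX}\le C(t^{-1/2}+t^{n-1})$. With the weighted norms $\sup_{t\le T}e^{-\eta t}\|\cdot\|$, this inverse therefore maps $\cH$-valued functions to $\cX$-valued ones with norm at most $C\eta^{-n}=C\varepsilon^{-1/2}$.

Since $X_a-\bar X(\tau_0)=O(\varepsilon)$ and $e^{\eta t}\le3$ for $t\le T$, equation \eqref{eq:corr} defines a contraction on the ball of radius $\varepsilon^{N+1}$, provided $J\ge2n(N+2)$. Its fixed point gives the required solution.
\end{proof}

\subsection{Proof of Proposition \ref{prop:feedback}}
For $\tau,\tau'\notin S$, write $\tau\rightsquigarrow\tau'$ if, for every neighbourhood of $\bar X(\tau')$, some feedback of the form (M3) carries a neighbourhood of $\bar X(\tau)$ into it. We also require the trajectories to stay within distance $2$ of the arc. This relation is transitive.

By Lemma \ref{lem:track} with $X_r=\bar X(\tau')$, the relation holds for nearby points, uniformly on compact intervals disjoint from $S$. Hence it holds between any two points of such an interval.

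Let $\tau_0\in S$. Apply Lemma \ref{lem:cross} with $N=q+1$, and take $\varepsilon$ so small that $2\varepsilon^N\le1/M(\tau_0\pm\varepsilon)$. Start within $\varepsilon^N$ of $\bar X(\tau_0-\varepsilon)$, and track $X_r$ on $[-T',0]$ with the gain $\bK(\tau_0-\varepsilon)$. The error at time $0$ is at most $e^{-\alpha T'}$. Next apply $h=h_r$ on $[0,T]$. If $T'$ is large, continuous dependence keeps the error below $\varepsilon^N$ on $[0,T]$. The state then lies within $2\varepsilon^N$ of $\bar X(\tau_0+\varepsilon)$, where Lemma \ref{lem:track} applies again. So $\tau_0-\varepsilon\rightsquigarrow\tau_0+\varepsilon$, and therefore $0\rightsquigarrow1$.

Set $M=M(1)$, $\bK_0=\bK(1)$ and $r_0=1/M$. Choose $r_1$ and the mode (M3) so that the closed ball of radius $r_1$ around $X_*$ is carried into $\{\|X\|_\cX\le r_0/(2M)\}$.

If no switch occurs, Lemma \ref{lem:track} gives the estimate. Otherwise $\|X(0)\|_\cX\ge r_0/M$, and the first switch occurs by time $\alpha^{-1}\log M$. By Theorem \ref{th:const}, mode (M2) ends after a time that is bounded on bounded sets of initial data. By Lemma \ref{lem:wp}, the state up to the end of (M3) is also bounded on such sets. After that, Lemma \ref{lem:track} gives decay at rate $\alpha$ with $\|X\|_\cX\le r_0/2$, so there is no further switch. These facts give the estimate of the theorem.

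In (M2) the slope moves monotonically to $u_*$. In the other modes the state is within distance $2$ of the arc. This gives the bound on $u$. \qed

\section{On Assumption \ref{ass}}\label{sec:arc}

Theorem \ref{th:main} follows from Proposition \ref{prop:feedback} and the next result.

\begin{proposition}\label{prop:arc}
There are $\Lambda_0>0$ and a set $\mathcal D$, with finitely many points in each bounded interval, such that Assumption \ref{ass} holds whenever $\lambda L^2\in[\Lambda_0,\infty)\setminus\mathcal D$.
\end{proposition}

By \eqref{eq:scale} we take $\lambda=1$ and $L$ large. Proposition \ref{prop:pos} provides the part of the arc with $c\ge c_0$. For smaller $c$ the equilibria may change sign, and we use averaging.

\subsection{The averaged system}
Put $Y=p+p''$ and $Z=(p''+ip')e^{-is}$. Then
\[
p=Y-\re(Ze^{is}),\qquad Y'=\tfrac12p^2-b,\qquad Z'=(\tfrac12p^2-b)e^{-is},
\]
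and $Y(0)=Z(0)=a$. Let $(a,b)=(\varepsilon\hat a,\varepsilon^2\hat b)$. The first-order averaging theorem \cite{SVM} gives
\[
(Y,Z)(s)=\varepsilon(\bar Y,\bar A)(\varepsilon s)+O(\varepsilon^2),
\]
where
\begin{equation}\label{eq:avg}
\bar Y'=\tfrac12\bar Y^2+\tfrac14\bar A^2-\hat b,\qquad\bar A'=-\tfrac12\bar Y\bar A,\qquad\bar Y(0)=\bar A(0)=\hat a.
\end{equation}
The estimate is uniform on compact sets of parameters and slow times $\varepsilon s$ on which the solution of \eqref{eq:avg} exists.

Taking $\varepsilon=1/L$, we obtain
\begin{equation}\label{eq:GL}
G_L(\hat a,\hat b):=L\,G(\hat a/L,\hat b/L^2)=\cG_{\cos L}(\hat a,\hat b)+O(1/L),\qquad\cG_\theta=\bar Y(1)-\theta\bar A(1).
\end{equation}
The equations for $(Y,\re Z,\operatorname{Im}Z)$ are polynomial, so \eqref{eq:GL} also holds for nearby complex parameters. By Cauchy's estimates, it holds locally in every $C^k$ norm.

Let $(Y_\xi,A_\xi)$ solve \eqref{eq:avg} with $(\hat a,\hat b)=(\xi,\frac12)$, which corresponds to $\varepsilon=c$. In the coordinates $\xi=a/c$ and $\gamma=cL$,
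\[
(\hat a,\hat b)=(\gamma\xi,\gamma^2/2),\qquad\cG_\theta=\gamma\,(Y_\xi-\theta A_\xi)(\gamma).
\]
The quantity
\[
H=\tfrac12A_\xi^2\bigl(Y_\xi^2+\tfrac14A_\xi^2-1\bigr)=\tfrac58\xi^4-\tfrac12\xi^2
\]
is conserved. For $\xi>0$ the ratio $r=Y_\xi/A_\xi$ satisfies $r(0)=1$ and
\begin{equation}\label{eq:r}
A_\xi r'=Y_\xi^2+\tfrac14A_\xi^2-\tfrac12,\qquad(A_\xi r')^2=\tfrac14+\bigl(2r^2+\tfrac12\bigr)H.
\end{equation}

Set $\xi_0=\sqrt{2/5}$ and $\xi_\infty=\sqrt{4/5}$. For $0<\xi<\xi_\infty$ we have $-\frac1{10}\le H<0$, and the orbit is periodic. By \eqref{eq:r}, $r$ oscillates between two values $\pm r_{\max}$, with $r'\ne0$ in between. Here $r_{\max}\ge1$, with equality only for $\xi=\xi_0$.

For $\theta\in[-1,1]$, let $T_\theta(\xi)$ be the first positive time at which $r=\theta$. Let $\Gamma_\theta$ consist of the origin of the $(\hat a,\hat b)$ plane and the points $\gamma=T_\theta(\xi)$. We take $\xi\in(0,\xi_\infty)$ if $\theta<1$, and $\xi\in(\xi_0,\xi_\infty)$ if $\theta=1$.

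\begin{lemma}\label{lem:limit}
The set $\Gamma_\theta$ is a curve in $\{\cG_\theta=0\}$ issuing from the origin. On it $\nabla\cG_\theta\ne0$, except when $\theta=-1$ and $\xi=\xi_0$. Near this exceptional point there are analytic coordinates such that
\[
\cG_{-1}=x_1x_2,\qquad x_1=\gamma\bigl(2T_0(\xi)-\gamma\bigr),
\]
and $\Gamma_{-1}$ is the union of the two nonnegative half-axes.
\end{lemma}

\begin{proof}
At the origin, $\partial_{\hat b}\cG_\theta=-1$. At every other non-exceptional point, $r'(T_\theta)\ne0$. Hence $\partial_\gamma\cG_\theta\ne0$ and $T_\theta$ is analytic there. Direct computation gives
\[
(Y_\xi-A_\xi)(\sigma)=\sigma D(\xi,\sigma),\qquad D(\xi,0)=\tfrac54\xi^2-\tfrac12,\qquad\partial_\sigma D(\xi_0,0)=-\tfrac14\xi_0.
\]
In particular $T_1(\xi)\to0$ as $\xi\downarrow\xi_0$.

By reversibility, $Y_\xi$ is odd and $A_\xi$ is even about the time $T_0(\xi)$. Hence $T_{-1}=2T_0$ for $\xi\le\xi_0$, and $T_{-1}=2T_0-T_1$ for $\xi>\xi_0$. For $\theta<1$ we have $T_\theta\le2T_0\to0$ as $\xi\to0$. So each $\Gamma_\theta$ is a curve issuing from the origin.

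The same symmetry gives $\cG_{-1}=-\gamma\sigma D(\xi,\sigma)$ with $\sigma=2T_0(\xi)-\gamma$. Take $x_1=\gamma\sigma$ and $x_2=-D$.
\end{proof}

\subsection{The saddle}
A perturbation may either join the two half-axes of Lemma \ref{lem:limit} to each other or separate them. The approximation \eqref{eq:GL} does not decide between these cases, but an exact symmetry does.

Fix a small $\delta_0>0$. Let $L$ be large and lie in one of the intervals where $1+\cos L\le\delta_0$. By \eqref{eq:GL} and the Morse lemma, after a change of coordinates close to the identity,
\begin{equation}\label{eq:morse}
G_L=\nu(L)+x_1x_2
\end{equation}
on a fixed small square centred at the saddle. The critical value $\nu(L)$ is analytic in $L$.

\begin{lemma}\label{lem:saddle}
For such $L$ we have $\nu(L)\le0$. Moreover, $\nu$ has finitely many zeros in each of these intervals.
\end{lemma}

\begin{proof}
At the endpoints of an interval, $\cG_{\cos L}=\cG_{-1}-\delta_0\bar A(1)$ with $\bar A(1)>0$. Hence $\nu\le-\kappa\delta_0+O(\delta_0^2+1/L)<0$ there, and the second claim follows by analyticity.

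Suppose that $\nu(L)>0$. Then $G>0$ on the diagonal $x_1=x_2$ of the square. At $\xi=\xi_0$ and time $T_0$, conservation of $H$ gives $A_\xi^2=2-4/\sqrt5<\frac14$. Hence, for parameters in the square, $Y'=(p^2-c^2)/2<0$ near the first zero $m$ of $Y$. It follows that $m$ depends continuously on the parameters, and
\[
cm=T_0(\xi)+O(c),\qquad p(m)=-c\bigl(A_\xi(T_0)\cos m+O(c)\bigr).
\]
Along the diagonal, $2m-L=(2T_0(\xi)-\gamma)/c+O(1)$ passes from values above $\kappa L$ to values below $-\kappa L$. On some subsegment, therefore, $m$ stays in $[L/2-2,L/2+2]$ and covers this interval. Its length exceeds $\pi$, so $p(m)$ takes both signs there.

At some point of the diagonal we thus have $p(m)=p''(m)=0$ and $|2m-L|\le4$. The function $-p(2m-s)$ solves the same differential equation as $p$, with the same data at $s=m$. So the two coincide, and $G=p(L)=-p(2m-L)$. But $a\asymp c$, and \eqref{eq:int} gives
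\[
p(s)=a(1-\cos s)+O(c^2|s|^3)\ge0\qquad\text{for }|s|\le4.
\]
Hence $G\le0$ at that point, a contradiction.
\end{proof}

We define $\mathcal D=\{L^2:\nu(L)=0\}$.

\subsection{The intermediate range}
It remains to connect the range $c\asymp1/L$ to the range $c\ge c_0$.

\begin{lemma}\label{lem:mid}
There are $c_0,\gamma_0>0$ such that, for large $L$, the positive equilibrium with $c=c_0$ is joined within $\{G=0,\ \partial_aG>0\}$ to a point $Q_L$ with $\gamma=\gamma_0$. Every sequence $L\to\infty$ with $\cos L\to\theta$ has a subsequence along which $Q_L$ converges to a point of $\Gamma_\theta$ with $\xi>\xi_0$.
\end{lemma}

\begin{proof}
Write $(P,\hat Y,\hat Z)=(p,Y,Z)/c$ and $t=cs$. Then
\[
|P-\hat Y|\le|\hat Z|,\qquad d\hat Y/dt=(P^2-1)/2.
\]
Fix a small absolute constant $\delta>0$. For $\xi=\xi_\infty$, the averaged orbit lies on the ellipse $Y_\xi^2+A_\xi^2/4=1$, tends to $(1,0)$, and has $r'>0$. We can therefore fix $t_1$ and $\frac45<\xi_1<\xi_\infty<\xi_2<1$ such that, for $\xi\in[\xi_1,\xi_2]$,
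\begin{equation}\label{eq:start}
Y_\xi>A_\xi\ \text{ on }(0,t_1],\qquad A_\xi(t_1)<\delta,\qquad\tfrac34<Y_\xi(t_1)<\tfrac32.
\end{equation}
Below, $\xi\in[\xi_1,\xi_2]$ and $c\le c_0$, where $c_0$ is small depending on these choices.

\emph{Step 1: $p>0$ and $Y>0$ for $0<t\le t_1$.} By averaging, we only need to check that $p>0$ for $0<t\le t_2$, with $t_2$ small and fixed. In that range $P=\xi(1-\cos s)+O(t_2)$, and $p''>0$ for $s\le1$. A first zero of $p$ would thus occur at $s=2\pi j+O(\sqrt{t_2})$ with $j\ge1$. At that point
\[
F[p](s)=\frac{c^3}2\int_0^sP(P^2-1)=\pi jc^3\Bigl(\frac52\xi^3-\xi+O(\sqrt{t_2})\Bigr)>0,
\]
which is impossible at a zero.

\emph{Step 2: the behaviour for $t\ge t_1$.} Consider the times at which $-3\delta\le\hat Y\le2$ and $|\hat Z|\le2\delta$ still hold. The mean over the fast phase of $d|\hat Z|^2/dt$ is $-\hat Y|\hat Z|^2$. Adding a periodic corrector, we get a function $J=|\hat Z|^2+O(c)$ with
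\[
dJ/dt=-\hat YJ+O(c).
\]
Thus $J\le\delta^2+O(c)$ while $\hat Y\ge\frac12$, however long this lasts. Once $\hat Y\le\frac12$, we have $-\frac12\le d\hat Y/dt\le-\frac15$. Then $\hat Y$ decreases to $-3\delta$ within five units of slow time, and $J\le e^{15\delta}\delta^2+O(c)$. In particular the bound $|\hat Z|<2\delta$ is never lost.

If instead $\hat Y$ reaches $2$, then $p>c$ and $2F[p-c]=(Y-c)^2-|Z|^2>0$. Since $F[p-c]'=(p-c)^2(p+c)/2$, both inequalities persist. So there are two cases:
\begin{itemize}
\item[(I)] $p>0$ and $Y>0$ for as long as the solution exists;
\item[(II)] $\hat Y$ eventually descends from $\frac12$ and crosses $-3\delta$ transversally at some $s=s_*$. Here $p(s_*)<0$, while $\hat Y\le2$ and $|\hat Z|\le2\delta$ for $t_1/c\le s\le s_*$.
\end{itemize}

For $\xi=\xi_2$ we have $H>0$, so $Y_\xi'=H/A_\xi^2+A_\xi^2/8$ is bounded below by a positive constant. By averaging, case (I) holds. For $\xi=\xi_1$, the symmetric periodic orbit reaches $Y_\xi=-\frac34$ at some time $\gamma_0$. So case (II) holds with $s_*<\gamma_0/c$.

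\emph{Step 3: in case \textup{(II)}, $\omega=\partial_ap$ is positive on $(0,s_*]$.} It suffices to show that $F[\omega](s)=\int_0^sp\omega^2>0$. The quantity $e_\omega=(\omega+\omega'')^2+\omega'^2+\omega''^2$ satisfies $|e_\omega'|\le C|p|e_\omega$. During the descent it is therefore comparable, with absolute constants, to a single value $e_*>0$. Also $\int_I\omega^2\ge\kappa e_*$ on each unit interval $I$ of the descent.

The stretch where $\frac14\le\hat Y\le\frac12$ has length at least $1/(2c)$, and $p\ge c/8$ on it. It contributes at least $\kappa e_*$ to the integral. Negative values of $p$ occur only later, when $\hat Y\le2\delta$. This last stretch has length at most $25\delta/c$, and $|p|\le5\delta c$ on it. It contributes at least $-C\delta^2e_*$. The claim follows for small $\delta$.

\emph{Step 4: continuation.} Let $\mathcal K$ be the set of $(\xi,c)\in[\xi_1,\xi_2]\times[\gamma_0/L,c_0]$ such that $G=0$ and $Y\ge-3\delta c$ on $[0,L]$. Its points are in case (II), with $L<s_*$. The corresponding solutions are uniformly bounded on $[0,L]$, so $\mathcal K$ is compact. On $\mathcal K$ we have $\xi_1<\xi<\xi_2$, $Y>-3\delta c$ on $[0,L]$, and $\partial_aG>0$. By the implicit function theorem, every point of $\mathcal K$ lies on a graph over $[\gamma_0/L,c_0]$ contained in $\mathcal K$.

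The positive equilibrium with $c=c_0$ belongs to $\mathcal K$. Indeed, Lemma \ref{lem:comp} places its parameter $\xi$ between $\xi_1$ and $\xi_2$, and $L<s_*$ because $p(s_*)<0$. Let $Q_L$ be the endpoint of its graph at $c=\gamma_0/L$.

Let $(\xi,\gamma_0)$ be a limit of points $Q_L$ with $\cos L\to\theta$. By the uniform bounds, $(Y_\xi,A_\xi)$ exists on $[0,\gamma_0]$, and $r(\gamma_0)=\theta$. By \eqref{eq:start} and (II), at every time in $(0,\gamma_0]$ where $r=\theta$ we have $|Y_\xi|\le A_\xi\le2\delta$. Hence $H<0$, and $r'<0$ at such a time by \eqref{eq:r}. There is therefore only one such time. So $\xi_1\le\xi<\xi_\infty$ and $\gamma_0=T_\theta(\xi)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:arc}}
Suppose that Assumption \ref{ass} fails along a sequence $L\to\infty$ with $L^2\notin\mathcal D$. Passing to a subsequence, we have $\cos L\to\theta$ and $Q_L\to Q\in\Gamma_\theta$.

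If $\theta>-1$, the part of $\Gamma_\theta$ from the origin to $Q$ is a compact regular arc. By \eqref{eq:GL}, the zero set of $G_L$ in a thin tubular neighbourhood of this arc is a single regular arc when $L$ is large. It contains both the origin and $Q_L$.

If $\theta=-1$, the same argument applies to each of the two halves of $\Gamma_{-1}$ away from the saddle. In the square, $\nu(L)<0$ by Lemma \ref{lem:saddle}. By \eqref{eq:morse}, the regular curve $x_1x_2=-\nu(L)$, $x_1,x_2>0$, then joins the two perturbed halves.

In both cases the origin is joined to $Q_L$ within the one-dimensional manifold $\{G=0,\ \nabla G\ne0\}$. By Lemma \ref{lem:mid} and Proposition \ref{prop:pos}, $Q_L$ is joined within it to $\varphi_c$ for every $c\ge c_0$. Since $u_c\to\infty$, Assumption \ref{ass} holds, a contradiction. This proves Proposition \ref{prop:arc} and Theorem \ref{th:main}. \qed

\section{Conclusions and perspectives}\label{sec:conc}

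For large $\lambda L^2$ outside a locally finite set, the speed limit on the boundary slope does not restrict the set of states of \eqref{eq:KS} that can be stabilized. The convective term, which local designs treat as a perturbation, is what makes this possible.

Several questions remain. The threshold $\Lambda_0$ is not explicit. Below it, and on $\mathcal D$, Theorem \ref{th:const} holds, but we obtain stabilization to zero only under Assumption \ref{ass} and for $\lambda L^2\notin\mathcal N$. That assumption concerns a planar curve and could be tested by validated numerics for given parameters. We give no bound on the duration of (M3) or on its tolerance to disturbances, and this mode runs in open loop while crossing a point of $S$. It would also be interesting to obtain a continuous feedback, an output feedback, and a version for the Cahn--Hilliard nonlinearity of \cite{GLP}.

\appendix
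\section{Estimates for the boundary layer}\label{app}

We prove Proposition \ref{prop:layer}. Let $\psi=\Phi-1\ge-1$, so that $\psi'''=\psi+\psi^2/2$. Since $\partial^3-1=(\partial-1)(\partial^2+\partial+1)$ and $\psi$ decays,
\begin{equation}\label{eq:osc}
\psi''+\psi'+\psi=-N,\qquad N(s)=\frac12\int_s^\infty e^{s-\sigma}\psi(\sigma)^2d\sigma>0.
\end{equation}
Moreover,
\begin{equation}\label{eq:EPhi}
\Phi'\Phi'''-\tfrac12\Phi''^2=-\int_s^\infty\Phi\Phi'^2<0.
\end{equation}
So all critical points of $\Phi$ are nondegenerate, and $\Phi''(0)>0$.

\medskip
\emph{Step 1: bounds on the profile.} Suppose that $z''+z'+z\le0$ on an interval where $z$ increases, starting at rest from a value $-z_0<0$. As a function of $z$, the quantity $\pi_z=z'^2$ satisfies $d\pi_z/dz\le-2\sqrt{\pi_z}-2z$. The right side is nonincreasing in $\pi_z$, so we may compare with the solution of $z''+z'+z=0$ that has the same initial data. On that interval we get
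\begin{equation}\label{eq:over}
z\le\varrho z_0,\qquad z'\le e^{-\pi/(3\sqrt3)}z_0\le0.55z_0,\qquad\varrho:=e^{-\pi/\sqrt3}<0.1631.
\end{equation}
Applied to $z=\psi$ on each interval of increase, this gives $\psi\le\varrho$ and $\psi'\le0.55$ everywhere.

The function $\psi$ has a first local maximum $s_1$. Otherwise $\psi<0$, hence $\psi'''<0$ and $\psi''>0$, and $\psi'$ could not tend to zero. Also $m:=\psi(s_1)>0$, since otherwise $\psi''$ would stay below $\psi''(s_1)<0$ after $s_1$.

Let $\mu=\sup_{s\ge s_1}(-\psi)\le1$ and $n=\frac12\max\{\varrho,\mu\}^2$. Then $N\le n$ on $[s_1,\infty)$. Applying \eqref{eq:over} to $z=-\psi-n$ on each interval of decrease gives
\[
\mu\le\varrho^2+(1+\varrho)n.
\]
If $\mu>\varrho$, this yields $\mu\le0.027+0.582\mu$, which contradicts $\mu>\varrho$. Hence $n=\varrho^2/2$ and $\mu<0.043$. In summary,
\[
0<m\le\varrho,\qquad k:=-\Phi''(s_1)=m+N(s_1)<0.177,\qquad\Phi>0.957\ \text{ on }[s_1,\infty).
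\]
In particular $\Phi>0$ on $(0,\infty)$.

From \eqref{eq:EPhi} and integration by parts,
\begin{gather*}
\int_{s_1}^\infty\Phi\Phi'^2=\frac{k^2}2,\\
\int_{s_1}^\infty(s-s_1)\Phi\Phi'^2=\frac32\int_{s_1}^\infty\Phi''^2=-\frac32\int_{s_1}^\infty\psi'\psi'''=\frac{m^2(3+m)}4.
\end{gather*}
Put $r=\Phi'/\Phi$. Dividing by $0.957^3$, we obtain
\begin{equation}\label{eq:AB}
A^2:=\int_{s_1}^\infty r^2\le0.571k^2,\qquad B^2:=\int_{s_1}^\infty(s-s_1)r^2\le0.155^2.
\end{equation}

\medskip
\emph{Step 2: reduction to second order.} Write $v=\Phi\zeta$ and $f=\Phi\zeta'$. Since $\Phi''''=\Phi\Phi'$, we have $\int\Phi'v^2=\int\Phi''(\Phi\zeta^2)''$. Expanding,
\[
v''^2-\Phi''(\Phi\zeta^2)''=(f'+rf)^2-2\frac{\Phi''}\Phi f^2.
\]
One more integration by parts gives
\begin{equation}\label{eq:ground}
\int_0^\infty(v''^2-\Phi'v^2)=\int_0^\infty(f'^2+Wf^2),\qquad W=2r^2-3\frac{\Phi''}\Phi=-3r'-r^2.
\end{equation}

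\medskip
\emph{Step 3: the interval $(0,s_1)$.} We claim that $W\ge\beta^2:=3k/(1+m)$ there. Note that $\beta^2<0.54$.

Where $\Phi\le1$, we use $(\Phi^2W)'=\Phi'\Phi''+\frac32\Phi(1-\Phi^2)$ and $0<\Phi'\le0.55$. They give
\[
\Phi^2W\ge\frac{3}{2\cdot0.55}\Bigl(\frac{\Phi^2}2-\frac{\Phi^4}4\Bigr)\ge0.68\,\Phi^2.
\]
Where $\Phi\ge1$, we have $r\ge0$ and $\Phi'''\ge0$, and $\Phi''<0$ by \eqref{eq:osc}. Hence
\[
W'=7r\frac{\Phi''}\Phi-4r^3-3\frac{\Phi'''}\Phi\le0,
\]
and $W\ge W(s_1)=\beta^2$. This proves the claim. With $f_1=|f(s_1)|$, it follows that
\[
\int_0^{s_1}(f'^2+Wf^2)\ge\int_0^{s_1}2\beta ff'=\beta f_1^2.
\]

\medskip
\emph{Step 4: the interval $(s_1,\infty)$.} Since $r(s_1)=0$,
\[
\int_{s_1}^\infty(f'^2+Wf^2)=\int_{s_1}^\infty(f'^2+6rff'-r^2f^2).
\]
Let $I(s)=\int_{s_1}^sf'^2$ and $f_2=I(\infty)^{1/2}$. We have $|f(s)|\le f_1+((s-s_1)I(s))^{1/2}$. The Cauchy--Schwarz inequality and $\int II'=f_2^4/2$ give
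\[
\Bigl(\int_{s_1}^\infty r^2f^2\Bigr)^{1/2}\le Af_1+Bf_2,\qquad\int_{s_1}^\infty|rff'|\le Af_1f_2+\frac B{\sqrt2}f_2^2.
\]
Hence \eqref{eq:ground} is at least
\begin{multline*}
(\beta-A^2)f_1^2-A(6+2B)f_1f_2+(1-3\sqrt2B-B^2)f_2^2\\
\ge(\beta-A^2)f_1^2-6.31Af_1f_2+0.318f_2^2.
\end{multline*}
This form is nonnegative if $\beta\ge32.4A^2$. By \eqref{eq:AB} and $k<0.177$,
\[
32.4A^2\le18.6k^2\le1.4\sqrt k,\qquad\text{while}\qquad\beta\ge\sqrt{3k/1.1631}\ge1.6\sqrt k.
\]
The proposition follows. \qed

\end{document}
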